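# The Price of Common Randomness: Tight Trade-offs with Communication in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random reconstruction (CORE) makes the communication cost of distributed optimization depend on the trace of the Hessian instead of the dimension $d$. It assumes that the machines share random vectors for free. We determine how much shared randomness any such method needs. Consider convex objectives with Hessian trace at most $r$ everywhere and a minimizer of norm at most $D$, and let $N=rD^2/\epsilon\le d$. With $s$ common random bits, the number of bits per machine needed to reach accuracy $\epsilon$ is
$$N+\frac{dN}{s+\sqrt{dN}},$$
up to factors polylogarithmic in $N$ and the number of machines. At fixed accuracy, dimension-free communication therefore requires $\Theta(d)$ common random bits. Private coins alone give $\Theta(\sqrt d)$ communication, and deterministic protocols need $\Omega(d)$. When the $\alpha$-th powers of the Hessian eigenvalues have a bounded sum, the required randomness is $\tilde\Theta(d^{2-1/\alpha})$ for $1/2<\alpha<1$ and polylogarithmic for $\alpha\le1/2$. Under Hessian domination it is $\Theta(\log d)$.

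## 1 Introduction

We study $n\ge2$ machines that communicate with a central machine in order to solve
$$\min_{x\in\mathbb R^d}\ f(x)\equiv\frac1n\sum_{i=1}^n f_i(x),$$
where only machine $i$ knows $f_i$. The CORE technique of Yue et al. [1] replaces each gradient by a few inner products with Gaussian vectors known to everybody. Its cost is expressed through the effective dimension
$$r_\alpha(f)=\sup_x\sum_{j=1}^d\lambda_j^\alpha(\nabla^2f(x)),$$
or through $\mathrm{tr}(A)$ when a single matrix $A$ dominates all Hessians.

CORE uses a second resource: every transmitted scalar consumes $d$ fresh **common random numbers**. It is tempting to regard this resource as harmless, because Newman's theorem [2], recalled in [1], replaces common coins by private ones at a logarithmic cost. That cost, however, is the logarithm of the length of the input, and a convex function need not have a short description. This leads to our question:

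*How many common random bits does dimension-free communication require, and what does optimization cost when fewer are available?*

The answer separates the two hypotheses of [1]. Under Hessian domination, a logarithmic seed is enough. Under a bound on $r_1$, the seed must have length linear in $d$, and communication is inversely proportional to the seed length over a wide range. The transition occurs at $r_{1/2}$.

### 1.1 Related Work

**Common random projections.** The quantities $r_\alpha$ come from [3]. Yue et al. [1] analyze CORE for strongly convex dominated objectives and for non-convex objectives with a Lipschitz Hessian, counting real numbers. Akiyama [4] showed that a pointwise trace-norm bound suffices for the Gaussian two-point estimator in the non-convex and Polyak–Łojasiewicz settings. Peng, Tang and Jia [5] study the price of determinism for function-value queries under a small curvature trace. For linear models, Acharya et al. [6] obtain communication logarithmic in $d$. To our knowledge, no earlier work bounds from below the common randomness needed under these curvature conditions.

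**Communication complexity of optimization.** This subject begins with Tsitsiklis and Luo [7] and includes [8, 9, 10]. Those works study full-dimensional problems, whose cost is at least linear in $d$ even with common coins.

**Common and private coins.** Polynomial gaps between the two are known when interaction is forbidden, for example in simultaneous equality testing [11] and distributed goodness-of-fit testing [12]. Our gap holds with unlimited interaction.

**Channel synthesis.** The closest phenomenon is the trade-off between communication and common randomness for simulating a noisy channel, due to Wyner [13] and Cuff [14]. For $d$ Gaussian pairs of correlation $\sqrt{N/d}$, with $N\ll d$, the mutual information has order $N$ and Wyner's common information has order $\sqrt{dN}$. These are the endpoints of our curve. Our upper bound adapts their soft-covering idea. Their converses do not apply, since an optimization protocol need not produce any prescribed distribution.

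**Other borrowed ideas.** Periodic quantization appears in [15, 16], and auxiliary noisy sequences are standard in the analysis of error feedback [17]. Our codebook is sampled as in Newman's proof. Lemma 5.1 is a variant of the $\ell$-position argument of [18, 19].

### 1.2 Contributions

- **(A)** For bounded $r_1$, we determine the whole trade-off between communication and common randomness (Theorem 4.3). The ratio of our upper and lower bounds does not depend on $d$ or $s$.
- **(B)** We give a variant of CORE that attains this trade-off. It sends $O(\log n)$ bits per projection and needs no similarity between the local objectives.
- **(C)** At fixed accuracy, we determine the exponent of $d$ for every $\alpha\in(0,1]$, and the exact order under Hessian domination (Table 1).

**Table 1.** Dependence on $d$, for fixed $n$ and a fixed, sufficiently small accuracy.

| Bounded quantity | Communication, deterministic | Communication, private coins | Common bits for $O(1)$ communication |
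|---|---|---|---|
| $r_1$ | $\Omega(d)$ | $\Theta(\sqrt d)$ | $\Theta(d)$ |
| $r_\alpha$, $\frac12<\alpha<1$ | $\Omega(d)$ | $\tilde\Theta(d^{1-1/(2\alpha)})$ | $\tilde\Theta(d^{2-1/\alpha})$ |
| $r_\alpha$, $\alpha\le\frac12$ | $\Omega(d)$ | $(\log d)^{\Theta(1)}$ | $(\log d)^{\Theta(1)}$ |
| $\mathrm{tr}(A)$, with $\nabla^2f\preceq A$ | $\Omega(d)$ | $\Theta(\log d)$ | $\Theta(\log d)$ |

All results are information-theoretic. Local computation is free, and the codebook is obtained by the probabilistic method.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\gamma$ for the standard Gaussian measure, and $Z$ for a sample from $\gamma$. The letter $C$ denotes absolute constants, and $\tilde\Theta$ hides powers of $\log d$. Throughout, $d\ge2$. For $\Sigma\succeq0$, let $f_\Sigma(x)=\mathbb Ef(x+\Sigma^{1/2}Z)$.

## 2 Preliminary

**Assumption 2.1.** Each $f_i$ has a Lipschitz gradient, with an arbitrary constant. The average $f$ is convex and $\mathcal C^2$, and attains its minimum $f^*$ at a point $x^*$ with $\|x^*\|\le D$.

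**Definition 2.2 (Classes).** Among these problems, $\mathcal F_\alpha(d,N)$ consists of those with $r_\alpha(f)^{1/\alpha}D^2/\epsilon\le N$. The class $\mathcal F_{\rm dom}(d,N)$ consists of those with $\nabla^2f\preceq A$ everywhere, for some unknown $A$ with $\mathrm{tr}(A)D^2/\epsilon\le N$.

By rescaling, **we take $D=\epsilon=1$ from now on**. The classes $\mathcal F_{\rm dom}$ and $\mathcal F_\alpha$ with $\alpha\le1$ are contained in $\mathcal F_1$.

**Definition 2.3 ($(c,s)$-protocol).** All parties see the same $s$ uniform random bits and have unlimited private coins. Each machine exchanges at most $c$ bits with the central machine, in any number of rounds. On each link, the common string and the earlier bits on that link determine who speaks next or whether the link is finished. The central machine has no input and outputs a point $\hat x$. The protocol *solves* a class if $f(\hat x)-f^*\le1$ with probability at least $9/10$ on every problem in it.

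In our upper bounds, all machines also learn $\hat x$.

**Lemma 2.4.** Let $f$ be convex and $\mathcal C^2$, with $r_1(f)\le N$.

1. The function $f_\Sigma$ is convex, $r_1(f_\Sigma)\le N$, and $f_\Sigma\le f_{\Sigma'}$ whenever $0\preceq\Sigma\preceq\Sigma'$.
2. For $t\ge0$, we have $f_{\Sigma+tI}\le f_\Sigma+tN/2$.
3. The function $f$ is $N$-smooth. If $f\ge0$, then $\|\nabla f\|^2\le2Nf$ and $f(y+v)\le2f(y)+N\|v\|^2$.

Part 1 follows from averaging and Jensen's inequality, and part 2 from the heat equation. Part 3 follows from $0\preceq\nabla^2f\preceq NI$.

## 3 Reconstruction from a Codebook: Core Idea

We first replace the real-valued messages of CORE by a few bits. The local gradients may be huge while their average is small. We therefore encode each projection as a phase, so that the large parts cancel when the phases are multiplied.

> **Algorithm 1: Phase reconstruction**
>
> **Require:** a vector $g_i$ on each machine, a common matrix $\Xi=(\xi_1,\dots,\xi_m)\in\mathbb R^{d\times m}$, and $M=\lceil\pi\sqrt n\rceil$.
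>
> 1. For each $j$, machine $i$ privately draws and sends an $M$-th root of unity $\zeta_{ij}$ with mean $2^{-1/n}\exp(\mathrm i\langle g_i,\xi_j\rangle/n)$. All draws are independent.
> 2. For each $j$, the central machine draws and broadcasts a sign $q_j$ with mean $\mathrm{Im}\prod_i\zeta_{ij}$.
> 3. Everybody forms $V=\frac1m\sum_jq_j\xi_j$.

Write $g=\frac1n\sum_ig_i$ and $\mu(g)=\frac12e^{-\|g\|^2/2}g$.

**Lemma 3.1.** Given $\Xi$, the signs $q_j$ are independent with means $\frac12\sin\langle g,\xi_j\rangle$. If $\Xi$ is standard Gaussian, then $\mathbb EV=\mu(g)$. In that case, for every $f$ as in Lemma 2.4, every $y$ and every $a>0$,
$$\mathbb Ef\big(y-a(V-\mu(g))\big)\le f(y)+a^2N/m.$$

A *$b$-bit codebook* is a fixed list of $2^b$ matrices. Choosing $\Xi$ uniformly from it uses $b$ common random bits. The next lemma says that one codebook imitates Gaussian matrices for all objectives at once, provided the objective is smoothed.

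**Lemma 3.2.** Let $1\le N\le d$, $1\le m\le d$ and $a=1/(2N)$. Let $\mathcal S$ be a finite set of positive definite matrices satisfying $\Sigma\preceq dI$, $\mathrm{tr}\,\Sigma^{-1}\le\tau$ and $\|\Sigma^{-1}\|\le\tau_\infty$. There is a codebook with
$$b=O\Big(\frac{\tau}{N^2m}+\Big(1+\frac{\tau_\infty}{N^2}\Big)\log d+\log\log(3|\mathcal S|)\Big)$$
and the following property. For all $\Sigma\in\mathcal S$, all $\|g\|\le20N$, all $y$, and all convex $\mathcal C^2$ functions $f\ge0$ with $r_1(f)\le N$,
$$\mathbb Ef_\Sigma\big(y-a(V-\mu(g))\big)\le f_\Sigma(y)+\frac1{4Nm}+\frac{1+f(y)}{4d}.\tag{1}$$

**Remark 3.3.** The leading term in $b$ is the squared length of the reconstruction noise, measured in units of the smoothing. Sending more projections shortens the noise and permits a smaller codebook. This is how communication substitutes for randomness.

## 4 The Trade-off under a Bounded Trace

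Algorithm 1 moves appreciably along $g$ only when $\|g\|$ is of order one, so we rescale the gradient at random. Set
$$a=\frac1{2N},\qquad J=\lceil\log_2(20N)\rceil,\qquad T=\lceil40JN\ln N\rceil.$$

> **Algorithm 2: Gradient descent with a codebook**
>
> **Require:** a codebook, $x^0=0$, and either $\phi_i=f_i$ for all $i$ or $\phi_i=(f_i)_{I/N}$ for all $i$.
>
> For $t=0,\dots,T-1$:
>
> 1. The central machine draws $\beta_t$ uniformly from $\{2^{-1},\dots,2^{-J}\}$ and broadcasts it.
> 2. Fresh common bits select $\Xi$ from the codebook.
> 3. Run Algorithm 1 with $g_i=\beta_t\nabla\phi_i(x^t)$ to obtain $V^t$. Set $x^{t+1}=x^t-aV^t$.
>
> For each $t\le T$, machine $i$ sends $\lfloor f_i(x^t)-f_i(x^0)\rfloor$ modulo $\lceil300nN\rceil$. The central machine adds these residues over $i$ and takes the representative closest to zero. It announces an index $t$ with the smallest result, and $\hat x=x^t$.

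This uses $O(Tm\log(nN))$ bits per link and $Tb$ common random bits.

**Lemma 4.1.** Let $N\ge100$ and $f\in\mathcal F_1(d,N)$, normalized so that $f^*=0$. Put $\Psi=1+\frac1n\sum_i\phi_i$. Suppose that, for all $y$ and all $\|g\|\le20N$, the codebook satisfies
$$\mathbb E\Psi\big(y-a(V-\mu(g))\big)\le(1+1/T)\Psi(y).\tag{2}$$
Then $f(\hat x)\le200$ with probability at least $9/10$.

We next bound every protocol from below.

**Theorem 4.2.** Let $1/2\le\alpha\le1$ and $N\ge100$. If a $(c,s)$-protocol solves $\mathcal F_\alpha(d,N)$, then $c+3>d/200$ or
$$(c+3)(c+s+2)>\frac{N\,d^{\,2-1/\alpha}}{1600}.$$

The idea is as follows. An output based on $c$ bits can have constant inner product with an unknown unit vector only if its norm is at least of order $\sqrt{d/c}$. A linear function with slope of order $\sqrt{c/d}$ can penalize such a distant point. The protocol has at most $2^{c+s}$ possible views, and a soft maximum of one penalty per view has Hessian trace $O(c(c+s)/d)$.

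Together these give our main result.

**Theorem 4.3.** Let $100\le N\le d$ and $0\le s\le\infty$. Let $\mathsf C$ be the least $c$ for which a $(c,s)$-protocol solves $\mathcal F_1(d,N)$. Then
$$\frac1C\Big(N+\frac{dN}{s+\sqrt{dN}}\Big)\ \le\ \mathsf C\ \le\ \Big(N+\frac{dN}{s+\sqrt{dN}}\Big)\,\mathrm{polylog}(nN).$$

**Remark 4.4.** There are three regimes, up to these logarithms. For $s\le\sqrt{dN}$, common randomness does not help and the cost is $\sqrt{dN}$. For $\sqrt{dN}\le s\le d$, the cost is $dN/s$. For $s\ge d$, it is $N=r_1D^2/\epsilon$.

**Remark 4.5.** The hard objective depends on the protocol and can have exponentially many terms, which is why Newman's theorem is not contradicted. In particular, Theorem 4.2 does not say that a cryptographic generator fails on efficiently computable objectives.

## 5 Faster Spectral Decay and Hessian Domination

When the eigenvalues decay quickly, the objective tolerates much more smoothing in most directions. This holds even though the eigenvectors vary with the point.

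**Lemma 5.1.** Let $f$ be convex and $\mathcal C^2$, with $r_{1/2}(f)^2\le Q$ for some $Q>0$. For every $y$ and $\delta>0$, there is $\Sigma\succ0$ with
$$f_\Sigma(y)\le f(y)+\delta,\qquad\mathrm{tr}\,\Sigma^{-1}\le\frac{CQ\log^6(2d)}{\delta}.$$

This matrix appears only in the analysis. The machines do not need to know it.

**Theorem 5.2.** Let $N\ge100$.

1. For every integer $1\le m\le d$, the problems in $\mathcal F_1(d,N)$ with $r_{1/2}(f)^2\le Q$ can be solved with
$$c=Nm\,\mathrm{polylog}(nN),\qquad s=(N+Q/m)\,\mathrm{polylog}(dN).$$
2. The class $\mathcal F_{\rm dom}(d,N)$ can be solved with $c=N\,\mathrm{polylog}(nN)$ and $s=N\,\mathrm{polylog}(N)\log d$.

Standard covering and fooling-set arguments show that some randomness is needed even for least squares.

**Proposition 5.3.** Suppose a $(c,s)$-protocol solves all quadratic problems in $\mathcal F_{\rm dom}(d,100)$ whose Hessian has rank at most two. Then $c+s\ge\log_2(d+1)$. If the protocol is deterministic, then $c=\Omega(d)$.

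**Corollary 5.4.** Table 1 holds for fixed $n$, $\alpha$ and $N\ge N_0(\alpha)$. Its last column refers to any sufficiently large communication budget that does not depend on $d$.

## 6 Conclusion

Under a pointwise trace bound, the common generator in CORE cannot be replaced by a short seed, whatever protocol is used. We determined the rate at which communication compensates for missing randomness, and showed that the polynomial need for randomness disappears exactly at $\alpha=1/2$. We have not removed the logarithms in Theorem 4.3, determined the optimal dependence on $N$ for $\alpha<1$, or constructed an explicit optimal codebook.

## References

[1] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.

[2] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.

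[3] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.

[4] S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.

[5] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

[6] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.

[7] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[8] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. arXiv:1906.05832.

[9] D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[10] M. Ghadiri et al. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

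[11] I. Newman, M. Szegedy. Public vs. private coin flips in one round communication games. STOC, 1996.

[12] J. Acharya, C. Canonne, Y. Han, Z. Sun, H. Tyagi. Domain compression and its application to randomness-optimal distributed goodness-of-fit. COLT, 2020.

[13] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

[14] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 2013.

[15] P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Inform. Theory*, 2012.

[16] P. Davies et al. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.

[17] S. Stich, S. Karimireddy. The error-feedback framework. arXiv:1909.05350.

[18] T. Figiel, N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

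[20] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

## A Deferred Proofs in Section 3

**Proof of Lemma 3.1.** The convex hull of the $M$-th roots of unity contains the disc of radius $\cos(\pi/M)\ge1-1/(2n)\ge2^{-1/n}$, so step 1 is possible. Independence gives $\mathbb E[q_j\mid\Xi]=\frac12\sin\langle g,\xi_j\rangle$.

For Gaussian $\Xi$, the vectors $q_j\xi_j$ are therefore independent, each with density
$$1+\tfrac12\sin\langle g,\cdot\rangle\quad\text{with respect to }\gamma.\tag{3}$$
Gaussian integration by parts shows that their mean is $\mu(g)$.

Let $e$ be a unit vector parallel to $g$, and let $P=I-ee^\top$. The density (3) depends only on the coordinate along $e$ and leaves its second moment equal to one. Hence $V-\mu(g)$ has the law of $\theta e+m^{-1/2}PZ$, where $\theta$ is independent of $Z$, $\mathbb E\theta=0$ and $\mathbb E\theta^2\le1/m$. By Lemma 2.4,
$$\mathbb Ef\big(y-a(V-\mu(g))\big)\le f_{a^2P/m}(y)+\frac{a^2N}{2m}\le f(y)+\frac{a^2N}{m}.\qquad\square$$

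**Proof of Lemma 3.2.** Subscripts G and B indicate that $\Xi$ is Gaussian or drawn from the codebook. Put
$$\eta=(72d^4)^{-2},\qquad v=-a\Sigma^{-1/2}V,\qquad k=\frac{2a^2}{m}\Big(\tau+\tau_\infty\big(m+2\ln\tfrac1\eta\big)\Big).$$

*Step 1: a tail bound.* By (3), the law of $V$ for Gaussian $\Xi$ is at most $(3/2)^m$ times that of $Z/\sqrt m$. Gaussian concentration gives $\|\Sigma^{-1/2}Z\|\le\sqrt\tau+t\sqrt{\tau_\infty}$ except with probability $e^{-t^2/2}$. Taking $t^2=m+2\ln(1/\eta)$ yields
$$\mathbb P_{\rm G}(\|v\|^2>k)\le\eta.\tag{4}$$

*Step 2: the codebook.* Let $K_v(\zeta)=\exp(\langle v,\zeta\rangle-\|v\|^2/2)$. In $L^2(\gamma)$ we have $\|K_v\|=e^{\|v\|^2/2}$ and $\langle F,K_v\rangle=\mathbb EF(Z+v)$. Define
$$X_{g,\Sigma}(\Xi)=\mathbb E\big[\mathbf 1\{\|v\|^2\le k\}K_v\ \big|\ \Xi\big]\in L^2(\gamma).$$
Its norm is at most $H=e^{k/2}$.

Let $\Theta=\frac1m\sum_j\|\xi_j\|$, so that $\|V\|\le\Theta$ and $\mathbb E_{\rm G}\Theta^4\le3d^2$. Given $\Xi$, the laws of the signs for $g$ and $g'$ differ in total variation by at most $m\Theta\|g-g'\|/4$. Thus $X_{g,\Sigma}$ is $Hm\Theta$-Lipschitz in $g$.

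Form the codebook from $S=2^b$ independent Gaussian matrices. With probability at least $2/3$,
$$\mathbb E_{\rm B}\Theta^4\le9d^2.\tag{5}$$
In that case $\Delta_{g,\Sigma}=\mathbb E_{\rm B}X_{g,\Sigma}-\mathbb E_{\rm G}X_{g,\Sigma}$ is $3Hd^{3/2}$-Lipschitz in $g$.

For fixed $g$ and $\Sigma$, the expected norm of $\Delta_{g,\Sigma}$ is at most $H/\sqrt S$. Replacing one matrix changes this norm by at most $2H/S$. McDiarmid's inequality gives
$$\mathbb P\Big(\|\Delta_{g,\Sigma}\|>(1+\sqrt{2t})H/\sqrt S\Big)\le e^{-t}.$$
Take a net $\mathcal G$ of the ball of radius $20N$ with mesh $\eta/(6Hd^{3/2})$ and $\ln|\mathcal G|=O(d(k+\log d))$. Set $t=\ln(3|\mathcal S||\mathcal G|)$, and let $S$ be the least power of two above $4H^2(1+\sqrt{2t})^2/\eta^2$. Then $b$ has the stated order. By a union bound, some codebook satisfies both (5) and
$$\|\Delta_{g,\Sigma}\|\le\eta\qquad\text{for all }\|g\|\le20N,\ \Sigma\in\mathcal S.\tag{6}$$

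*Step 3: comparison.* Pairing (6) with the constant function $1$ and using (4) gives $\mathbb P_{\rm B}(\|v\|^2>k)\le2\eta$. Now let
$$F(\zeta)=f\big(y+a\mu(g)+\Sigma^{1/2}\zeta\big),\qquad Y=\langle F,K_v\rangle=f_\Sigma\big(y-a(V-\mu(g))\big)\ge0.$$
Pair (6) with $F$, and apply Cauchy–Schwarz on the event $\|v\|^2>k$. This gives
$$\mathbb E_{\rm B}Y\le\mathbb E_{\rm G}Y+\eta\|F\|+\sqrt{2\eta}\,(\mathbb E_{\rm B}Y^2)^{1/2}.$$
By Lemma 2.4(3),
$$F(\zeta)\le2f(y)+2N(1+d\|\zeta\|^2),\qquad Y\le2f(y)+N(1+\Theta^2+d^2).$$
By (5) and $N\le d$, both $\|F\|$ and $(\mathbb E_{\rm B}Y^2)^{1/2}$ are at most $6d^3(1+f(y))$. The two error terms therefore sum to at most $18\sqrt\eta\,d^3(1+f(y))=(1+f(y))/(4d)$. Finally, Lemma 3.1 applied to $f_\Sigma$ gives $\mathbb E_{\rm G}Y\le f_\Sigma(y)+1/(4Nm)$. $\square$

## B Deferred Proofs in Section 4

**Proof of Lemma 4.1.** The distance from $x^t$ to $x^*$ can grow with $d$, so we compare $x^t$ with a copy of $x^*$ that receives the same noise. Put
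$$g^t=\nabla\Psi(x^t),\qquad w^t=V^t-\mu(\beta_tg^t),\qquad h_t=\tfrac a2\beta_te^{-\beta_t^2\|g^t\|^2/2}\le\tfrac1{2N}.$$
Then $x^{t+1}=x^t-h_tg^t-aw^t$. Define $y^0=x^*$ and $y^{t+1}=y^t-aw^t$. Lemma 2.4 gives $1+f\le\Psi\le\frac32+f$. Hence $\Psi(x^0)\le N$ and $\Psi(y^0)\le\frac32$. Smoothness gives
$$\Psi(x^t-h_tg^t)\le\Psi(x^t)-\tfrac12h_t\|g^t\|^2.\tag{7}$$

Let $t_1$ be the first time at which $\Psi(x^t)>100N$ or $\Psi(y^t)>100$. For $t<t_1$ we have $\|g^t\|\le20N$, so (2) applies. By (2) and (7), the processes $(1+1/T)^{-t}\Psi(x^t)$ and $(1+1/T)^{-t}\Psi(y^t)$, stopped at $t_1$, are nonnegative supermartingales. The maximal inequality yields $\mathbb P(t_1\le T)\le2.5e/100$.

Let $t_2$ be the first time at which $\Psi(x^t)<200$. Put $t_*=\min(t_1,t_2)$ and $u^t=x^t-y^t$. For $t<t_*$, convexity gives
$$\langle g^t,u^t\rangle\ge\Psi(x^t)-\Psi(y^t)\ge\tfrac12\Psi(x^t)\ge\frac{\|g^t\|^2}{4N}.$$
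Since $u^{t+1}=u^t-h_tg^t$ and $h_t\le1/(2N)$, induction gives $\|u^{t+1}\|\le\|u^t\|\le1$. Consequently $\|g^t\|\ge\Psi(x^t)/2\ge1$.

With conditional probability at least $1/J$, we have $\beta_t\|g^t\|\in[\frac12,1]$, and then $h_t\|g^t\|\ge a/5$. By (2) and (7),
$$\mathbb E\big[\Psi(x^{t+1})\mathbf 1\{t+1<t_*\}\big]\le\Big(1+\frac1T\Big)\Big(1-\frac1{40JN}\Big)\mathbb E\big[\Psi(x^t)\mathbf 1\{t<t_*\}\big].$$
The choice of $T$ now gives $\mathbb P(t_*>T)\le e/200$.

Thus $t_2\le T<t_1$ with probability at least $1-3e/100>9/10$. On this event, every sum $\sum_i\lfloor f_i(x^t)-f_i(x^0)\rfloor$ has absolute value at most $101nN$ and is decoded correctly. Rounding lowers each sum by less than $n$. Hence $f(\hat x)\le f(x^{t_2})+1\le200$. $\square$

**Views of a protocol.** Suppose $f_1=nf$ and all other local objectives vanish. A *view* $z$ consists of the common string and the transcript on the link of machine 1. For each common string there are at most $2^c$ transcripts.

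Fix the common string and the private coins of all parties other than machine 1. The probability of a transcript is then a factor depending on $f$ but not on those coins, times the indicator that those coins are consistent with the transcript. Hence the conditional law $\nu_z$ of the output given the view does not depend on $f$. We discard views for which the consistent coins have probability zero. Put
$$O_z=\big\{u\in S^{d-1}:\nu_z\{x:\langle u,x\rangle>0\}>\tfrac12\big\}.$$
This set is open by Fatou's lemma, and it is disjoint from $-O_z$.

**Proof of Theorem 4.2.** Suppose both conclusions fail. Let $\rho^2=2(c+3)/d\le1/100$. We use concentration on the sphere [20, Theorem 14.1.1]: the points at Euclidean distance more than $\rho$ from a set of measure at least $1/2$ have measure at most $2e^{-\rho^2d/2}$. Here this is less than $2^{-c}/10$.

*Step 1: one short vector per view.* Define
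$$A_z=\big\{u\in S^{d-1}:\nu_z\{x:\langle u,x\rangle>\tfrac12\}>\tfrac34\big\}.$$
Call $z$ *heavy* if $A_z$ has measure at least $2^{-c}/10$, and *light* otherwise. The complement of $O_z$ is closed and has measure at least $1/2$. So for heavy $z$ there are unit vectors $u\in A_z$ and $u'\notin O_z$ within distance $\rho$. Their difference $v_z=u-u'$ satisfies
$$\|v_z\|\le\rho,\qquad\nu_z\{x:\langle v_z,x\rangle>\tfrac12\}\ge\tfrac34-\tfrac12=\tfrac14.\tag{8}$$
For light $z$, set $v_z=0$.

*Step 2: the objective.* Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi''(t)=(1-|t-1|)_+$. Then $\chi$ is convex and $\mathcal C^2$, its first two derivatives lie in $[0,1]$, and $\chi(3)=2$. With $\lambda=c+s+1$, define for each unit vector $u$
$$p(x)=\frac1\lambda\ln\sum_ze^{10\lambda\langle v_z,x\rangle},\qquad f^u(x)=\chi(6-6\langle u,x\rangle)+\chi(p(x)-2).$$
The function $f^u$ is convex and nonnegative. There are at most $2^{c+s}$ views, so $p(u)\le10\rho+1\le2$. Thus $u$ is a minimizer, with value zero.

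The Hessian of the first term has rank at most one and norm at most $36$. The Hessian of the second has trace at most
$$100(\lambda+1)\rho^2=\frac{200(c+s+2)(c+3)}d\le\frac N8\,d^{\,1-1/\alpha}.$$
Rotfel'd's inequality states that $\mathrm{tr}(A+B)^\alpha\le\mathrm{tr}A^\alpha+\mathrm{tr}B^\alpha$ for $A,B\succeq0$ and $0<\alpha\le1$. Together with Hölder's inequality it gives $r_\alpha(f^u)\le36^\alpha+(N/8)^\alpha$. Hence $r_\alpha(f^u)^{1/\alpha}\le2(36+N/8)\le N$, and $f^u\in\mathcal F_\alpha(d,N)$.

*Step 3: failure.* For each common string, the sets $A_z$ of its light views have total measure at most $1/10$. By averaging, we can fix $u$ that belongs to one of these sets for at most a tenth of the common strings. Consider any other common string and any view $z$ extending it.

If $f^u(\hat x)\le1$, then $\langle u,\hat x\rangle>1/2$ and $\langle v_z,\hat x\rangle<1/2$. For light $z$, the first event has probability at most $3/4$, because $u\notin A_z$. For heavy $z$, the second has probability at most $3/4$, by (8). The protocol therefore succeeds with probability at most $1/10+3/4<9/10$, a contradiction. $\square$

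**Conventions for the upper bounds.** Algorithm 2 is unaffected by additive constants, so we take $f^*=0$. We run it on $200f$, which multiplies $N$ and $Q$ by $200$ and turns the guarantee of Lemma 4.1 into accuracy one. We add dummy coordinates if necessary so that $d\ge T$. We always use a budget $m\ge T/N$. The last two terms of (1) then sum to at most $(1+f(y))/(2T)$.

**Proof of Theorem 4.3.** *Lower bound.* Let $k=\lfloor N/32\rfloor\ge3$, and let $P$ project onto the first $k$ coordinates. Take $f(x)=\frac N{2k}\|Px-u\|^2$, with $u$ uniform in the unit ball of $\mathbb R^k$. Success requires $\|P\hat x-u\|\le1/4$. Summing over transcripts bounds the average success probability by $2^c4^{-k}$, for any $s$. Hence $c\ge k=\Omega(N)$.

Since $c\ge3$, Theorem 4.2 gives $c=\Omega(d)$ or $c(c+s)=\Omega(dN)$. As $N\le d$, each alternative implies $c=\Omega\big(dN/(s+\sqrt{dN})\big)$.

*Upper bound.* The conventions above change the claimed bound by at most a factor $\mathrm{polylog}(N)$. Use $\phi_i=(f_i)_{I/N}$ and apply Lemma 3.2 with $\mathcal S=\{I/N\}$, $\tau=dN$ and $\tau_\infty=N$. Since $f\le f_{I/N}$, inequality (1) implies (2).

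We have $b=O(d/(Nm)+\log d)$ and $N\log d=O(\sqrt{dN}\log N)$. So for some $\Lambda=\mathrm{polylog}(N)\ge1$, the protocol uses at most
$$\Lambda\big(d/m+\sqrt{dN}\big)$$
common bits. It sends $Nm\,\mathrm{polylog}(nN)$ bits per link.

If $s\ge2\Lambda\sqrt{dN}$, choose $m=\lceil\max(T/N,\,2\Lambda d/s)\rceil$. The available common bits suffice, and the cost is as claimed.

Otherwise choose $m=\lceil\max(T/N,\sqrt{d/N})\rceil$. The central machine privately draws the required bits, at most $2\Lambda\sqrt{dN}$ of them, and broadcasts them. The cost is $\sqrt{dN}\,\mathrm{polylog}(nN)$. This suffices, because in this case $dN/(s+\sqrt{dN})\ge\sqrt{dN}/(3\Lambda)$. $\square$

## C Deferred Proofs in Section 5

For a symmetric convex body $K\subset\mathbb R^d$, let $\|\cdot\|_K$ be its norm and $h_K$ its support function. For a matrix $W$, put $\ell(W)=(\mathbb E\|WZ\|_K^2)^{1/2}$. We use two classical results from [19].

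- **Urysohn's inequality.** If the support function of a convex body has mean $w$ on the unit sphere, then the body has volume at most that of a ball of radius $w$.
- **Pisier's $K$-convexity bound.** For every measurable $\varphi:\mathbb R^d\to K$, the matrix $W=\mathbb E[\varphi(Z)Z^\top]$ satisfies $\ell(W)\le C\log(2d)$.

**Proof of Lemma 5.1.** Define
$$B(v)=f(y+v)+f(y-v)-2f(y)+Q\|v\|^2/d^2,\qquad K=\{B\le\delta\}.$$
Then $K$ is a symmetric convex body inside the ball of radius $R=d\sqrt{\delta/Q}$. Rotfel'd's inequality gives $\mathrm{tr}(\nabla^2B)^{1/2}\le4\sqrt Q$. In particular, $B(v)\le8Q\|v\|^2$.

*Step 1: every section is wide.* Let $E$ be a subspace of dimension $j$. Put $K_E=K\cap E$, and let $K_E^\circ$ be its polar in $E$. If $p$ is interior to $\delta K_E^\circ$, then $B-\langle p,\cdot\rangle$ vanishes at the origin and is positive on the relative boundary of $K_E$. It has an interior minimum, so $p$ lies in the image of $K_E$ under the gradient of $B|_E$.

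By interlacing and the arithmetic–geometric mean inequality, this gradient map has Jacobian at most $(16Q/j^2)^j$. Therefore
$$\delta^j\,\mathrm{vol}(K_E^\circ)\le(16Q/j^2)^j\,\mathrm{vol}(K_E).$$
Let $w$ be the mean of $h_{K_E}$ on the unit sphere of $E$, and let $\omega_j$ be the volume of the unit ball. Urysohn's inequality gives $\mathrm{vol}(K_E)\le\omega_jw^j$. Polar coordinates and Jensen's inequality give $\mathrm{vol}(K_E^\circ)\ge\omega_jw^{-j}$. Hence $w\ge\frac j4\sqrt{\delta/Q}$, and
$$\mathbb Eh_{K_E}(Z)\ge\tfrac18j^{3/2}\sqrt{\delta/Q}.\tag{9}$$

*Step 2: an extremal Gaussian.* Choose an invertible $U$ minimizing $\tau=\|U^{-1}\|_F^2$ subject to $\ell(U)\le1$. The minimum exists by compactness. By polar decomposition, we may take $U\succ0$. Differentiating along the segment from $U$ to any $W$ with $\ell(W)\le1$ gives $\mathrm{tr}(U^{-3}W)\le\tau$.

Choose $\varphi(\zeta)\in K$ attaining $h_K(U^{-3}\zeta)$. Pisier's bound yields
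$$\mathbb Eh_K(U^{-3}Z)=\mathrm{tr}\big(U^{-3}\,\mathbb E[\varphi(Z)Z^\top]\big)\le C\tau\log(2d).$$
Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $U^{-1}$, and let $E$ be the span of the first $j$ eigenvectors. On $E$, the covariance of $U^{-3}Z$ is at least $\sigma_j^6I$. The left side is therefore at least $\sigma_j^3\,\mathbb Eh_{K_E}(Z)$. By (9),
$$\sigma_j^2\le\frac Cj\Big(\tau\log(2d)\sqrt{Q/\delta}\Big)^{2/3}.$$
Summing over $j$ and using $\tau=\sum_j\sigma_j^2$ gives $\tau\le CQ\log^5(2d)/\delta$.

*Step 3: the tail.* The map $\zeta\mapsto\|U\zeta\|_K$ has mean and Lipschitz constant at most $\ell(U)\le1$. Let $L=1+2\sqrt{\ln(14d^2)}$. Gaussian concentration gives $\mathbb P(UZ/L\notin K)\le(14d^2)^{-2}$. Also $\mathbb E\|UZ\|^4\le3R^4$. By Cauchy–Schwarz,
$$\mathbb EB(UZ/L)\le\delta+\frac{8\sqrt3\,QR^2}{14d^2}\le2\delta.$$
For $\Sigma=U^2/L^2$, we get $f_\Sigma(y)-f(y)\le\frac12\mathbb EB(UZ/L)\le\delta$ and $\mathrm{tr}\,\Sigma^{-1}=L^2\tau$. $\square$

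**Proof of Theorem 5.2.** Adopt the conventions of Appendix B, and use $\phi_i=f_i$. It suffices to verify (2) and count the bits.

*Part 1.* Increase $m$ to $\lceil T/N\rceil$ if necessary, and set $\delta=1/(4T)$. For a given $y$, take $\Sigma_0$ from Lemma 5.1 and put $\Sigma_1=\Sigma_0+(\delta/N)I$. Then $f_{\Sigma_1}(y)\le f(y)+3\delta/2$.

Round the entries of $\Sigma_1^{-1}+(2/d)I$ symmetrically to multiples of $d^{-2}$, and call the result $\Sigma^{-1}$. Then
$$\Sigma_1^{-1}+d^{-1}I\preceq\Sigma^{-1}\preceq\Sigma_1^{-1}+3d^{-1}I.$$
Thus $\Sigma\preceq\Sigma_1$, and
$$\Sigma\preceq dI,\qquad\mathrm{tr}\,\Sigma^{-1}\le CQT\log^6(2d)+3,\qquad\|\Sigma^{-1}\|\le4NT+3.$$
Let $\mathcal S$ be the set of all positive definite matrices that obey these three bounds and whose inverses have entries in $d^{-2}\mathbb Z$. This set does not depend on $f$ or $y$, and $\log\log(3|\mathcal S|)=O(\log d)$. Its codebook satisfies
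$$\mathbb Ef\big(y-a(V-\mu(g))\big)\le\mathbb Ef_\Sigma\big(y-a(V-\mu(g))\big)\le f(y)+\frac3{8T}+\frac{1+f(y)}{2T}.$$
This implies (2). Lemma 3.2 gives $Tb\le(N+Q/m)\,\mathrm{polylog}(dN)$.

*Part 2.* Take $m=\lceil T/N\rceil$ and $\mathcal S=\{dI\}$, so that $b=O(\log d)$. Given $y$, apply (1) to the quadratic
$$\tilde f(x)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12(x-y)^\top A(x-y).$$
It satisfies $\tilde f\ge f\ge0$, $\tilde f(y)=f(y)$ and $r_1(\tilde f)\le N$. Smoothing a quadratic only adds a constant, which cancels from the two sides of (1). This proves (2). $\square$

**Proof of Proposition 5.3.** Give machine 1 the objective $nf$, with $f(x)=2(\langle u,x\rangle-1)^2$, and give the other machines zero. Success implies $\langle u,\hat x\rangle>0$, so every unit vector $u$ belongs to some $O_z$. By the Lusternik–Schnirelmann theorem, covering $S^{d-1}$ by open sets containing no antipodal pair takes at least $d+1$ sets. Hence $2^{c+s}\ge d+1$.

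For the deterministic bound, take $2^{\Omega(d)}$ unit vectors whose pairwise inner products have absolute value at most $1/2$. For vectors $u,v$ in this family, let
$$f_1(x)=25n\big(\langle u,x\rangle-\tfrac12\big)^2,\qquad f_2(x)=25n\langle v,x\rangle^2,$$
and let the other objectives vanish. For $u\ne v$, the average has Hessian trace $100$ and a zero of norm $1/\big(2\sqrt{1-\langle u,v\rangle^2}\big)\le1$. A correct output must satisfy $\langle u,\hat x\rangle\ge3/10$ and $\langle v,\hat x\rangle\le1/5$.

Run the protocol also on the pairs $(u,u)$. Suppose $(u,u)$ and $(v,v)$ produce the same transcripts on links 1 and 2. By induction on the bits sent, $(u,v)$ and $(v,u)$ produce those transcripts too, and hence have the same output. For $u\ne v$ this is impossible. Therefore $2^{2c}\ge2^{\Omega(d)}$. $\square$

**Proof of Corollary 5.4.** For $N\ge N_0(\alpha)$, every class contains the problems of Proposition 5.3. This gives the deterministic and logarithmic lower bounds. The remaining lower bounds follow from Theorem 4.2.

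The upper bounds for $\mathcal F_1$ follow from Theorem 4.3. For $\alpha<1$, Hölder's inequality and monotonicity of $\ell_p$ quasi-norms give
$$r_{1/2}(f)^2\le Q=N\,d^{\max(0,\,2-1/\alpha)}.$$
Theorem 5.2(1) with $m=1$ gives the last column. Taking $m=\lceil\sqrt{Q/N}\rceil$ and broadcasting the seed gives the private-coin column. Theorem 5.2(2) gives the two upper bounds for $\mathcal F_{\rm dom}$, with the seed shared or broadcast. $\square$
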